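# The Cost of Limited Independence in Statistical Heuristic Search

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zhang and Zhang treat search as statistical sampling. Their algorithm WSA adds a weight to the subtrees that a sequential test rejects. Such tests presuppose independent samples, and we determine how far this hypothesis can be relaxed.

Consider a uniform $m$-ary tree with one goal at depth $N$. Each subtree supplies binary samples, read in order, with a fixed error rate below $1/2$. The errors are only $k$-wise independent. In the worst case over goals and error laws, the optimal mean complexity is $\Theta(N^3)$ for $k=2,3$ and $\Theta(N^{1+1/\lfloor k/2\rfloor})$ for $k\ge4$, with constants independent of $k$. Thus linear time is possible exactly when $k=\Omega(\ln N)$. The lower bounds hold for all randomized algorithms. One weighted search with restarts attains them without knowing $k$ or the error rate.

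## INTRODUCTION

Statistical tests were brought into heuristic search in [1]. In [2], pruning was replaced by weighting, and the resulting algorithm WSA was shown to take polynomial mean time where A may take exponential time. With independent samples, the backtracking walk of Feige, Raghavan, Peleg and Upfal [3] gives the optimal order $N$. So the remaining room for improvement lies in the hypothesis on the samples.

Other hypotheses have been studied, including permanent errors at independent nodes [4] and bounds on the prefix probabilities of the error sequence [5]. The amount of independence an algorithm needs is a standard question in hashing [6]. For trees, Benjamini, Gurel-Gurevich and Peled [7] showed that $k$-wise independent percolation can have infinite open paths at any positive density. This suggests that a backtracking search might follow a false path indefinitely. We know of no earlier complexity bounds for tree search with $k$-wise independent errors. Here we give matching bounds for every $k$.

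## A WEAKER SAMPLING HYPOTHESIS

We formalize subtree sampling as follows. Fix $m\ge2$ and $0<\varepsilon<1/2$. The goal $x$ is a leaf of the complete $m$-ary tree of depth $N$. Its ancestor at depth $i$ is $x_i$, and $T(v)$ is the subtree rooted at $v$. Each non-root node has a sequence of samples

$$Y(v,t)=\mathbf 1[x\in T(v)]\oplus Z(v,t),\qquad t=1,2,\dots$$

The errors $Z(v,t)$ are *$k$-wise independent* if any $k$ of them are independent Bernoulli($\varepsilon$) variables.

In one *step*, an algorithm visits a node and reads its next unread sample. This corresponds to the expansion that produces one more statistic of the subtree. The search ends when $x$ is visited. An algorithm may randomize, remember everything, and jump to any node.

The *complexity* $P_k(A)$ of algorithm $A$ is the supremum of its expected number of steps over all goals and all $k$-wise independent error laws. In particular, the law may depend on the goal.

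Throughout, $r=\lfloor k/2\rfloor$. All constants depend only on $m$ and $\varepsilon$. The letter $K$ denotes such a constant, at least 1, which may change between occurrences.

## THE COMPLEXITY OF STATISTICAL SEARCH

Algorithm RWSA (restarted WSA) is given in the next section, and all proofs are in the Appendix.

**Theorem 1:** RWSA is deterministic, uses only $m$ and $N$, and satisfies

$$P_k(\mathrm{RWSA})=\begin{cases}O(m^N),&k=1,\\ O(N^3),&k=2,3,\\ O(N^{1+1/r}),&k\ge4.\end{cases}$$

No other choice of weights, tests or search order gains more than a constant factor.

**Theorem 2:** There is $c>0$ with the following property. For every $N$, every $k\ge4$ and every algorithm $A$, some goal and some $k$-wise independent error law force $A$ to take at least $cN^{1+1/r}$ steps with probability at least $1/8$.

At $r=1$ this formula would give $N^2$. The true mean complexity is larger. A false path that withstands $B$ samples per level can occur with probability of order $N/B$, and it then costs order $NB$ steps. A single error law can do this at $\Omega(N)$ scales $B$.

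**Theorem 3:** Every algorithm $A$ has $P_2(A)\ge P_3(A)=\Omega(N^3)$ and $P_1(A)=\Omega(m^N)$.

**Corollary:** For $k=k(N)$, complexity $O(N)$ is attainable if and only if $k=\Omega(\ln N)$.

RWSA tests subtrees again with larger samples, and this is necessary. Call a search *single-test with mean sample size $S\ge1$* if each node's sample sequence has a stopping time that the search never reads past, and this time has mean at most $S$ on independent Bernoulli($\varepsilon$) samples.

**Theorem 4:** Every such search has $P_k(A)\ge m^N/(KN^2S)^{k/2}$.

For example, suppose WSA applies one sequential probability ratio test to each subtree, at constant or polynomially decreasing significance levels. Then $S=O(\ln N)$. In this model its complexity is exponential for every $k=o(N/\ln N)$, whatever weight is used.

## ALGORITHM RWSA

(1) Set $B=1$.

(2) Begin a round. Let OPEN contain only the root, with $f(\text{root})=N$.

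(3) Remove from OPEN a node $u$ of least $f$, breaking ties in a fixed order, and expand it.

(4) For each child $v$ of $u$, obtain its first $B$ samples, reading those not yet read. The search ends if $v$ is the goal. Accept $v$ if more than half of these samples are 1, and reject it otherwise.

(5) Set $f(v)=f(u)-1$, and add the weight $w=2$ if $v$ was rejected. Put $v$ on OPEN unless it is a leaf.

(6) If this round has expanded fewer than $2N$ nodes, go to (3).

(7) Double $B$. If $NB\le m^N$, go to (2). Otherwise visit every node in depth-first order.

Each round uses the selective weighting of [2]. It is also a form of the stack algorithm of sequential decoding [8].

## CONCLUSIONS

Weighted statistical search needs little independence if rejected subtrees can be tested again. Pairwise independence gives polynomial time, and independence of order $\ln N$ gives linear time. The fixed weight 2, with restarts, is optimal up to a constant factor for every $k$.

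The lower bounds use two features of the model: each subtree's samples arrive in a fixed order, and the error law may depend on the goal. We make no claim for models without these features.

## APPENDIX

### The proof of Theorem 1

A round costs at most $2mNB$ steps, and the final exhaustive search costs at most $2m^N$. This proves the case $k=1$. Now let $k\ge2$, fix $B$, and put $\gamma=1/2-\varepsilon$.

Call a node *wrong* if the verdict of step (4) on it would be incorrect. At least half of its first $B$ errors are then 1. We use the usual moment method (see [9]). For $1\le q\le r$, a sum of $n$ errors has the same $2q$-th central moment as under full independence. Integrating Hoeffding's inequality bounds this moment by $2\,q!\,(n/2)^q\le(qn)^q$. Hence, for any $s$ given nodes,

$$\Pr(\text{all }s\text{ are wrong})\le\Big(\frac{q}{\gamma^2sB}\Big)^q.\tag{1}$$

Let $G$ be the event that every downward path of at most $r$ nodes, starting at a child of some $x_i$, has fewer than $r/4$ wrong nodes. There are at most $Nm^r$ maximal such paths, each with at most $2^r$ subsets. Applying (1) with $s=\lceil r/4\rceil$ and $q=r$ gives

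$$\Pr(G^c)\le N(K/B)^r.$$

Suppose an off-path node $v$ is expanded. Let $x_i$ be its last ancestor on the solution path, at distance $d$. At that moment OPEN contains some $x_{i+d'}$ with $d'\ge1$. Let $a$ and $b$ count the wrong nodes below $x_i$ on the paths to $v$ and $x_{i+d'}$, respectively. Then

$$f(v)-f(x_i)=d-2a,\qquad f(x_{i+d'})-f(x_i)=-d'+2b.$$

Since $v$ was selected,

$$d+d'\le2(a+b).\tag{2}$$

On $G$ we have $b<(d'+r)/4$. If $d\le r$, we also have $a<r/4$, and (2) gives $2d+d'<2r$. In particular, $d=r$ is impossible. Ancestors are expanded first, so on $G$ every expanded off-path node has $d<r$ and $d+d'<2r$. For $r=1$ there is no such node.

For $r\ge2$, let $X$ count the triples $(i,v,d')$ that satisfy (2) and have $n=d+d'<2r$. For given $i$ and $n$ there are at most $m^n$ candidates. Apply (1) with $s=\lceil n/2\rceil$ and $q=\max(2,s)$. For $B$ above a constant,

$$\mathbb EX\le N\sum_{n\ge2}(2m)^n\Big(\frac2{\gamma^2B}\Big)^{\max(2,\lceil n/2\rceil)}\le\frac{KN}{B^2}.$$

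A failed round expands at least $N$ off-path nodes. By Markov's inequality, its probability satisfies

$$p_B\le N(K/B)^r+K/B^2.$$

After enlarging $K$, this holds for all $B$. The expected total cost is at most $2mN+4mN\sum_BBp_B$, where the sum is over the rounds.

If $r=1$, there are $O(N)$ rounds and $Bp_B=O(N)$, so the cost is $O(N^3)$.

If $r\ge2$, put $B_0=KN^{1/r}$. The terms $Bp_B$ with $B\le B_0$ sum to at most $2B_0$. The others are at most $(B_0^2+K)/B$ and sum to $O(B_0)$. The cost is $O(NB_0)$. ∎

### Tools for the lower bounds

We choose the goal uniformly and specify an error law for each goal. It therefore suffices to treat deterministic algorithms. For Theorem 2 and the cubic bound we may take $m=2$: put the goal in a fixed binary subtree, and give all other nodes independent errors, which an algorithm can simulate.

The *blind run* of an algorithm is its run continued as though no leaf were the goal. It depends only on the samples. The real cost is the time of its first visit to the goal.

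Call a pair $e=(v,t)$ a *cell*. Each construction changes only finitely many cells and leaves the others independent, so we work on a finite space. Let $\Pi$ be the fully independent error law, and put

$$\chi_e=\frac{Z_e-\varepsilon}{\sqrt{\varepsilon(1-\varepsilon)}},\qquad\chi_I=\prod_{e\in I}\chi_e.$$

The *spectrum* of a measure $\nu$ is the vector $(\int\chi_I\,d\nu)_{1\le|I|\le k}$. A probability law is $k$-wise independent exactly when its spectrum is zero.

A vector $F$ can be *cancelled with mass $M$* if some nonnegative measure of mass $M$ has spectrum $-F$. Cancelling measures can be added and scaled. Their mass can be increased by adding a multiple of $\Pi$. We write $\|F\|$ for the Euclidean norm.

**Lemma 1:** (a) Every $F$ can be cancelled with mass $K^k\|F\|$.

(b) Let $U_1,U_2,\dots$ be disjoint sets of cells. Suppose $F_j$ is supported on sets $I\subseteq U_j$ with $|I|>k/2$. Then $\sum_jF_j$ can be cancelled with mass $K^k\max_j\|F_j\|$.

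Part (a) is the argument of O'Donnell and Zhao [10], applied to biased bits.

*Proof.* Hypercontractivity gives $\|h\|_2\le K^k\|h\|_1$ under $\Pi$ for every polynomial $h$ of degree at most $k$ [11, Chapter 10]. On these polynomials, the functional $h\mapsto-\sum_IF(I)\,\mathbb E[h\chi_I]$ therefore has norm at most $\eta=K^k\|F\|$ with respect to $L^1$. By Hahn–Banach, there is a function $g$ with $|g|\le\eta$, $\mathbb Eg=0$ and $\mathbb E[g\chi_I]=-F(I)$. The density $\eta+g$ proves (a).

For (b), construct $g_j$ in this way on $U_j$, and let $\eta=K^k\max_j\|F_j\|$. The density $\eta\prod_j(1+g_j/\eta)$ is nonnegative and has mass $\eta$. Each $g_j$ has only terms of degree above $k/2$, so a product of two or more has only terms of degree above $k$. The spectrum is thus $-\sum_jF_j$. ∎

Two leaves $x,y$ *part at $i$* if $x_i=y_i$ and $x_{i+1}\ne y_{i+1}$. For such leaves, a number $B$, and lengths $\lambda_j$, define

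$$W=\bigcup_{j=1}^{N-i}\Big(\{(x_{i+j},t):t\le B2^{-j/2}\}\cup\{(y_{i+j},t):t\le\lambda_j\}\Big).\tag{3}$$

Flipping the errors on $W$ hides $x$ and makes $y$ look like the goal:

(∗) Goal $x$ with errors $Z\oplus\mathbf 1_W$ gives the same samples as goal $y$ with errors $Z$, except in the cells of the nodes $x_{i+j},y_{i+j}$ that lie outside $W$.

Put $\beta=(1-2\varepsilon)/\sqrt{\varepsilon(1-\varepsilon)}$. For any fixed set $W$ and any $k$-wise independent $Z$, the law of $Z\oplus\mathbf 1_W$ has spectrum $\beta^{|I|}\mathbf 1[I\subseteq W]$. Denote this law by $\Pi_W^+$ when $Z\sim\Pi$.

Let $\Pi_W^-$ be the product law with error rate $2\varepsilon^2$ on $W$ and $\varepsilon$ elsewhere. Its spectrum is $(-\varepsilon\beta)^{|I|}\mathbf 1[I\subseteq W]$. So for odd $k$, the measure $\varepsilon^{-k}\Pi_W^-$ cancels the spectrum of $\Pi_W^+$ on sets of size $k$.

**Lemma 2:** In the binary tree, fix a leaf $y$ and a sequence of $L$ steps. For each $i$, choose $x$ uniformly among the leaves parting from $y$ at $i$. Call $x$ *exposed* if, for some $j\ge1$, more than $B2^{-j/2}$ of the steps lie in $T(x_{i+j})$. Then $\sum_i\Pr(x\text{ is exposed})\le5L/B$.

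*Proof.* Fix $j$. The node $x_{i+j}$ is uniform among $2^{j-1}$ candidates. The subtrees of all candidates, over all $i$, are disjoint. By Markov's inequality, this $j$ contributes at most $2^{1-j/2}L/B$. Sum over $j$. ∎

### The proof of Theorem 2

Let $B=c_0N^{1/r}$, where the constant $c_0\le1/6$ is chosen at the end.

The first $N-1$ steps form a binary decision tree with fewer than $2^{N-1}$ decision nodes. So at least half of the goals require at least $N$ steps. This proves the theorem if $B<2$.

Assume $B\ge2$, and put

$$\ell=\lfloor2\log_2B\rfloor+1,\qquad n=\lfloor N/(2\ell)\rfloor,\qquad D_s=2\ell s.$$

Then $B2^{-\ell/2}<1$, $\ell\le3B\le N/2$, and $n\ge N/(4\ell)$.

Let $U(v)$ be the set of cells of the strict descendants of $v$. For $0\le s<n$, *segment $s$* is

$$R_s(x)=U(x_{D_s})\setminus U(x_{D_{s+1}}).$$

**Forks.** An algorithm may concentrate its samples on a few randomly chosen nodes. Each false path will carry a guess of this allocation.

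Put $h_j=\lceil j/k\rceil$. Let $\mathcal A$ be the set of sequences $(a_j)_{j\ge1}$ of nonnegative integers with $\sum_jh_ja_j\le k$. Summing $2^{k-\sum h_ja_j}$ over all finitely supported sequences gives

$$|\mathcal A|\le2^k\prod_{h\ge1}(1-2^{-h})^{-k}\le8^k.$$

A *fork* in segment $s$ consists of a uniform level $i\in[D_s,D_s+\ell)$, a uniform leaf $y$ parting from $x$ at $i$, and an independent uniform $a\in\mathcal A$. Its set $W$ is given by (3) with

$$\lambda_j=(a_j+1)Bh_j^3.$$

We have $W\subseteq R_s(x)$, and the law of $W$ depends on $x$ only through $x_{D_{s+1}}$.

**Lemma 3:** The vector $\Phi(I)=\beta^{|I|}\Pr(I\subseteq W)$ can be cancelled on $R_s(x)$ with mass $M=K^kB^r/\ell\ge1$.

*Proof.* If $k$ is odd, first add the measure $\varepsilon^{-k}\,\mathbb E\,\Pi_W^-$. For either parity, what remains to be cancelled is $\ell^{-1}\sum_iF_i$, where $F_i$ vanishes for $|I|>2r$ and

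$$|F_i(I)|\le K^k\Pr(I\subseteq W\mid i).$$

Fix $i$ and take two independent copies $W,W'$. Let $J$ be the number of nodes below depth $i$ that their false paths share, and put $H=\lceil J/k\rceil$. Then $\Pr(H=h)\le2^{-k(h-1)}$, so

$$\mathbb EH^{4k}\le\Big(\sum_{h\ge1}h^42^{1-h}\Big)^k\le K^k.$$

Also,

$$|W\cap W'|\le3B+\sum_{j\le J}(a_j+1)Bh_j^3\le3B+kBH^2+kBH^4\le3kBH^4.$$

For $u\ge1$, a set of at most $ku$ elements has at most $\sum_{q\le d}(ku)^q/q!\le3^ku^d$ subsets of size at most $d$. Counting such subsets of $W\cap W'$ gives, for $d\le k$,

$$\sum_{|I|\le d}\Pr(I\subseteq W\mid i)^2\le K^kB^d.\tag{4}$$

By (4) and Lemma 1(a), the part of $\ell^{-1}\sum_iF_i$ with $|I|\le r$ can be cancelled with mass $K^kB^{r/2}$.

Split the rest of $F_i$ as $\sum_{j\ge0}F_{i,j}$. For $j\ge1$, the vector $F_{i,j}$ keeps the sets whose deepest solution-path node is $x_{i+j}$. The vector $F_{i,0}$ keeps the sets with no solution-path node. For $j\ge1$, each contributing set consists of one of at most $B2^{-j/2}$ fixed cells and at most $2r-1$ others. Thus (4) gives, for all $j\ge0$,

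$$\|F_{i,j}\|\le K^kB^r2^{-j/4}.$$

The vector $F_{i,j}$ involves only $x_{i+1},\dots,x_{i+j}$ and the subtree of the brother of $x_{i+1}$. For fixed $j$, these node sets are disjoint as $i$ ranges over one residue class modulo $j+1$. Since $r+1>k/2$, Lemma 1(b) applies to each class. The total mass used is at most

$$\varepsilon^{-k}+K^kB^{r/2}+\frac{K^kB^r}{\ell}\sum_{j\ge0}(j+1)2^{-j/4}.$$

Finally, $1\le B^{r/2}\le3B^r/\ell$, because $r\ge2$ and $\ell\le3B$. ∎

**The error law.** Put $\rho=1/(2+2M)$. We define laws $\mu_s^x$ on $U(x_{D_s})$ for all $x$ by downward induction on $s$. Let $\mu_n^x=\Pi$. For $s<n$, use $\mu_{s+1}^x$ on $U(x_{D_{s+1}})$, and independently fill $R_s(x)$ in one of three ways.

- *Plain*, with probability $1/2$: use $\Pi$.
- *Fork*, with probability $\rho$: draw $(i,y,a)$. Draw $Z$ with law $\mu_{s+1}^y$ on $U(y_{D_{s+1}})$ and, independently, with law $\Pi$ on the rest of $R_s(x)$. Use $Z\oplus\mathbf 1_W$.
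- *Repair*, with probability $\rho M$: use the normalized measure of Lemma 3, chosen as a function of $x_{D_{s+1}}$.

By induction, the array $Z$ in a fork is $k$-wise independent given $(i,y,a)$. So the fork case has spectrum $\Phi$, and the mixture has spectrum zero. Hence $\mu_s^x$ is $k$-wise independent. Its restriction to $R_s(x)$ depends only on $x_{D_{s+1}}$.

The error law for goal $x$ is $\mu_0^x$. Because of the recursion, false paths have forks and repairs of their own, just as the true path does.

**The comparison.** Consider the first $L=\lfloor n\ell B/28\rfloor$ steps of the blind run. The run *succeeds* if it visits the goal. Let $p$ be the probability that it fails. Let $E_s$ be the event that it enters $T(x_{D_s})$ but not $T(x_{D_{s+1}})$. These events are disjoint and imply failure, so $p\ge\sum_s\Pr(E_s)$.

Fix $s$ and couple two experiments.

In experiment I, the goal $y$ is uniform and the errors $Z$ have law $\mu_0^y$, conditioned on segment $s$ being plain. Let $\tau(v)$ count the run's visits to $v$.

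For experiment II, draw a uniform $i\in[D_s,D_s+\ell)$, a uniform $x$ parting from $y$ at $i$, and a uniform $a\in\mathcal A$. The goal is $x$. The errors are drawn afresh from $\mu_{s+1}^x$ on $U(x_{D_{s+1}})$, and equal $Z\oplus\mathbf 1_W$ elsewhere.

The joint law of $x,y$ is symmetric. The earlier segments have the same laws for both, since $x_{D_s}=y_{D_s}$. On $R_s(x)$, the array $Z$ has exactly the law prescribed for a fork. Therefore experiment II is the original experiment conditioned on a fork in segment $s$.

Call $(i,x)$ *good* if the run of experiment I does not expose $x$ and

$$\sum_j\frac{\tau(y_{i+j})}{Bh_j^2}\le k.\tag{5}$$

In that case the sequence $a_j^*=\lfloor\tau(y_{i+j})/(Bh_j^3)\rfloor$, extended by zeros, belongs to $\mathcal A$. With conditional probability at least $8^{-k}$, we have $a=a^*$.

When this happens, every cell that the run reads at a node $x_{i+j}$ or $y_{i+j}$ lies in $W$. The run also avoids $T(x_{i+\ell})\supseteq T(x_{D_{s+1}})$, because $B2^{-\ell/2}<1$. By (∗), the two runs coincide. If experiment I succeeds, the common run visits $y\in T(x_{D_s})$, so $E_s$ occurs in experiment II.

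Given a goal and a run, let $b_s$ be the probability that the draw $(i,x)$ for segment $s$ is not good. We have shown that, in the original experiment,

$$\Pr(E_s)\ge2\rho\,8^{-k}\,\mathbb E\big[\mathbf 1_{\text{success}}\,\mathbf 1_{s\text{ plain}}\,(1-b_s)\big].\tag{6}$$

Since $\sum_jh_j^{-2}\le2k$, condition (5) fails for at most $2L/B$ levels $i$. Together with Lemma 2, this gives, for every goal and run,

$$\sum_sb_s\le\frac{7L}{B\ell}\le\frac n4.$$

The expected number of plain segments is $n/2$, and failed runs contribute at most $np$ to it. Summing (6) yields

$$p\ge2\rho n\,8^{-k}\,(1/4-p).$$

Moreover,

$$2\rho n\,8^{-k}\ge\frac{N}{K^kB^r}=\frac1{K^kc_0^r},$$

where $K$ does not depend on $c_0$. Since $k\le3r$, this is at least 1 when $c_0\le K^{-3}$. It follows that $p\ge1/8$. A failed run corresponds to a real cost of at least $L+1\ge NB/112$. ∎

### The proof of Theorem 3

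For $k=1$, make all errors independent fair bits with probability $2\varepsilon$, and all zero otherwise. In the first case the samples are independent of the goal. The mean cost is therefore at least $\varepsilon m^N$.

Now let $k=3$ and let $N$ be large. Put $n=\lfloor N/2\rfloor$, and let $\mathcal B$ be the set of powers of two in $[2N,2^{N/4})$. Then $|\mathcal B|\ge N/5$.

Fix $x$. Define a measure $\omega$ on triples $(B,i,y)$ as follows. Each pair with $B\in\mathcal B$ and $0\le i<n$ has mass $1/B$, and $y$ is uniform among the leaves parting from $x$ at $i$. The total mass is at most 1. Let $W$ be given by (3) with $\lambda_j=B2^{j/2}$, and put

$$\nu^\pm=\int\Pi_W^\pm\,d\omega,\qquad\Gamma=\int\mathbf 1_W\mathbf 1_W^{\mathsf T}\,d\omega.$$

We first cancel the spectrum of $\nu^+$ with constant mass, for all scales at once.

**The matrix $\Gamma$ has bounded operator norm.** For $\theta>0$ and real $z_t$, Cauchy–Schwarz gives

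$$\Big(\sum_{t\le\theta B}z_t\Big)^2\le2\sqrt{\theta B}\sum_{t\le\theta B}\sqrt t\,z_t^2.$$

Summing a geometric series yields the Hardy-type inequality

$$\sum_{B\in\mathcal B}\frac1B\Big(\sum_{t\le\theta B}z_t\Big)^2\le7\theta\sum_tz_t^2.\tag{7}$$

Let $z$ be a unit vector indexed by cells. Then $(z^{\mathsf T}\Gamma z)^{1/2}$ is the $L^2(\omega)$ norm of $\sum_{e\in W}z_e$. Split this sum by $j$ and by the two paths.

By (7), the part on $x_{i+j}$ has squared norm at most $7\cdot2^{-j/2}$. For fixed $j$, a given node can equal $y_{i+j}$ for only one $i$, and does so with probability $2^{1-j}$. So the part on $y_{i+j}$ has squared norm at most $14\cdot2^{-j/2}$. The square roots of these bounds are summable, and hence $\|\Gamma\|\le K$.

The vector $u=\int\mathbf 1_W\,d\omega$ satisfies $(u\cdot z)^2\le z^{\mathsf T}\Gamma z$. Thus also $\|u\|\le K$.

**Cancellation.** The spectrum of $\nu^++\varepsilon^{-3}\nu^-$ vanishes on triples. On single cells it is a constant multiple of $u$, which Lemma 1(a) cancels with constant mass. On pairs it equals $\beta^2(1+\varepsilon^{-1})\Gamma_{ee'}$. For the pairs we use Krivine's sine device [12].

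Let $\Gamma^\circ$ be $\Gamma$ with its diagonal set to zero, and choose a constant $\delta>0$ with $\|\delta\Gamma^\circ\|\le1/2$. The operator norm is submultiplicative under entrywise products. So the entrywise sine of $\delta\Gamma^\circ$ has norm at most $\sinh(1/2)<1$, and $\mathrm{Id}-\sin[\delta\Gamma^\circ]$ is a correlation matrix.

Let $\xi$ be the vector of signs of a centered Gaussian vector with this covariance. The arcsine formula gives

$$\mathbb E\,\xi_e\xi_{e'}=-(2\delta/\pi)\,\Gamma_{ee'}\qquad(e\ne e').$$

Given $\xi$, draw the errors independently with rates $\varepsilon(1+\xi_e)$. By the symmetry $\xi\mapsto-\xi$, the resulting spectrum vanishes on single cells and triples. On pairs it is a negative constant times $\Gamma_{ee'}$. A constant multiple of this law completes the cancellation.

After normalizing, we obtain for each $x$ a 3-wise independent law $\mu^x\ge\nu^+/K$.

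**Cost.** Fix $B$. Choose $x$ and $i<n$ uniformly, choose $y$ as above, and use errors $Z\oplus\mathbf 1_W$ with $Z\sim\Pi$. Compare this with the blind run of $L=\lfloor nB/16\rfloor$ steps for goal $y$ and errors $Z$. Given $y$, that run is independent of $(i,x)$.

By Lemma 2, it exposes $x$ with probability at most $5L/(nB)$. The probability that it visits some $y_{i+j}$ more than $B2^{j/2}$ times is at most

$$\sum_{j\ge1}\frac{L\,2^{-j/2}}{nB}\le\frac{3L}{nB}.$$

So with probability at least $1/2$ neither event occurs. By (∗), the runs then coincide. They also miss $x$, because $B2^{-(N-i)/2}<1$. The mean cost at scale $B$ is therefore at least $nB/32$.

Scale $B$ has mass $n/B$ in $\omega$. Hence the mean cost under the laws $\mu^x$ is at least

$$\frac1K\sum_{B\in\mathcal B}\frac nB\cdot\frac{nB}{32}=\Omega(N^3).$$

A 3-wise independent law is also pairwise independent, so $P_2(A)\ge P_3(A)$. ∎

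### The proof of Theorem 4

Here $m$ is arbitrary. Let $W=\{(x_i,t):1\le i\le N,\ t\le4NS\}$. The spectrum of $\Pi_W^+$ has norm at most $K^k|W|^{k/2}$. By Lemma 1(a), some $k$-wise independent law dominates $(KN^2S)^{-k/2}\,\Pi_W^+$.

Under $\Pi_W^+$, the samples agree with an array $Z\sim\Pi$, independent of $x$, except in the cells $(x_i,t)$ with $t>4NS$. By Markov's inequality, with probability at least $3/4$, all $N$ stopping times on the solution path are at most $4NS$ on $Z$. The search then behaves exactly as it does on $Z$.

With probability at least $3/4$, the run on $Z$ misses $x$ during its first $\lfloor m^N/4\rfloor$ steps. So the mean cost under $\Pi_W^+$ is at least $m^N/8$, and the theorem follows. ∎
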